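# Exact quantile control for calibrated anomaly detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated anomaly detector at level $q$ reports the density $p$-value of the least likely $q$-fraction of the data, and need not model the rest. Menon and Williamson gave losses that model only a low-density region, but the probability of that region can be far below $q$, and even zero. We prove that their threshold is the best possible for losses that act on one score at a time. We then remove this limitation. A capped proper loss, applied to the comparison of a data point with a background point, is minimised by exactly the calibrated detectors. We also give a convex loss that recovers the same target, with a regret bound that is sharp up to a logarithmic factor. With kernelised scorers, it is consistent without any smoothness or boundedness assumption on the density.

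## 1 Calibrated anomaly detection at a given quantile

An instance is commonly called anomalous when it falls where the data density is low. A user will typically fix an alarm rate $q$, and ask how unusual each flagged instance is. Menon and Williamson [2018], henceforth MW, formalised this as *calibrated* anomaly detection, and sought losses whose minimisers solve the problem without estimating the whole density.

Their main result (Propositions 4, 6 and 9) is that capped proper losses recover the density below a threshold, and that a pinball term lets one learn this threshold. Two gaps remain. The output is a density, which must be turned into a $p$-value using data. More seriously, the learned threshold is only a lower bound on the requested quantile. The optimal scorer is constant above this threshold, so no recalibration can restore the missing part of the tail.

We close both gaps, through three contributions:

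(**C1**) we show that no *pointwise* loss, with any set of auxiliary parameters, can improve on the threshold of MW while ignoring the density above the requested quantile (§3);

(**C2**) we give a family of *pairwise* losses whose minimisers are exactly the calibrated detectors at level $q$ (§4);

(**C3**) we give a *convex* loss with exact quantile control, together with a regret bound (§5) and a finite-sample guarantee (§6).

| Loss | Region modelled | Optimal output there | Convex? |
|---|---|---|---|
| Area under mass-volume curve [Clémençon and Thomas, 2018] | whole space | density ordering | × |
| Capped proper (MW) | $p<\alpha$, for a given $\alpha$ | density | × |
| Partially capped with pinball (MW) | $p<\beta_q$, mass in $[0,q)$ | density | ✓ |
| Pairwise (§4) | $p<\alpha_q$, mass $q$ | $p$-value | × |
| Convex (§5) | $p<\alpha_q$, mass $q$ | $p$-value, via a data-free link | ✓ |

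Table 1: Bayes-optimal behaviour of several losses. The thresholds $\beta_q<\alpha_q$ are defined in §2.

Related work is discussed in §6.2. Proofs are in Appendix A.

## 2 Background on anomaly detection

Let $\mu$ be a known atomless probability measure on $\mathcal X$; Remark 5 treats infinite $\mu$. Let $P$ have density $p$ with respect to $\mu$, and put $F(y)\doteq P(p\le y)$. Throughout, $p$ is *tie-free*: $P(p=y)=0$ for every $y$. Equalities of sets and functions on $\mathcal X$ hold $\mu$-almost everywhere.

For measurable $g$, let $g^\uparrow$ be its left-continuous quantile function under $\mu$. The Lorenz curve $M(v)\doteq\int_0^v p^\uparrow$ is the least probability of a set of volume $v$.

**Calibrated anomaly detection.** Fix $q\in(0,1)$, and let $\alpha_q$ be the least solution of $F(\alpha)=q$. The goal (MW, Equation 2) is a function $\eta\colon\mathcal X\to[0,1]$ that equals $F(p)$ where $p<\alpha_q$, and is at least $q$ where $p>\alpha_q$. Equivalently,
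$$\eta\wedge q=\eta^*,\qquad\text{where }\eta^*(x)\doteq F(p(x))\wedge q. \tag{1}$$
Such an $\eta$ has $P(\eta<t)=t$ for all $t\in[0,q]$.

**Implicit quantile control.** The principal objective of MW (Equation 21) is
$$\mathbb E_{\mathsf X\sim P}[\rho-f(\mathsf X)]_+ +\tfrac12\int f^2\,\mathrm d\mu-q\rho. \tag{2}$$
By their Appendix C, it is minimised at $\rho=\beta_q$ and $f=p\wedge\beta_q$, where $\beta_q$ solves
$$\int (p\wedge\beta_q)\,\mathrm d\mu=q.$$
Since $\int(p\wedge\alpha_q)\,\mathrm d\mu=q+\alpha_q\,\mu(p>\alpha_q)$, we always have $\beta_q<\alpha_q$.

## 3 The limits of pointwise losses

Could a different loss, or more parameters like $\rho$, move the threshold to $\alpha_q$? Let $\Theta$ be any set, and let $\ell_\pm(\cdot,\theta)$ be real measurable functions on any space of scores. A *pointwise* loss has risk
$$R_p(f,\theta)\doteq\int\big[p(x)\,\ell_+(f(x),\theta)+\ell_-(f(x),\theta)\big]\,\mathrm d\mu(x),$$
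which is minimised over all pairs $(f,\theta)$ with integrable integrand. The unregularised risks of Steinwart et al. [2005] and of MW have this form. We assume neither convexity nor continuity.

Let $\mathcal D$ be the set of bounded, strictly positive, tie-free densities.

**Theorem 1:** *Pick any $q\in(0,1)$ and any pointwise loss. Suppose that, for every $p\in\mathcal D$, the risk $R_p$ has a minimiser whose scorer is constant on $\{p>\alpha_q\}$. Then, for every $p\in\mathcal D$, it has a minimiser whose scorer is constant on $\{p>\beta_q\}$.*

The objective (2) meets the hypothesis and recovers $p$ below $\beta_q$, so the theorem is sharp.

If $p>q$ everywhere, then $\beta_q=q$ and a constant scorer is optimal. In particular, no pointwise loss has the solutions of (1) as its optimal scorers: $\eta^*$ is constant on $\{p>\alpha_q\}$, and no constant solves (1).

**Example 2:** Let $p(x)=2x$ with $\mu$ uniform on $[0,1]$. Here (2) models a region of probability $(1-\sqrt{1-q})^2$ (MW, Example 15). A request for $5\%$ therefore yields about $0.064\%$. No loss covered by Theorem 1 can guarantee more.

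## 4 Pairwise losses for calibrated anomaly detection

Theorem 1 says that the scores of different instances must interact. The definition of a $p$-value suggests how: $\eta(z)$ should be the probability that a fresh observation scores no higher than $z$. We therefore treat $\eta(z)$ as a forecast of the label $[\![\eta(\mathsf X)\le\eta(z)]\!]$.

Let $w\colon(0,q)\to(0,\infty)$ be integrable. For a label $b\in\{0,1\}$ and forecast $t\in[0,1]$, put
$$\ell_w(b,t)\doteq\int_{t\wedge q}^{q}(b-c)\,w(c)\,\mathrm dc.$$
This is a proper loss whose weight is cut off above $q$, a device we take from MW. Our label depends on $\eta$, so the normalisation $\ell_w(b,q)=0$ matters. For independent $\mathsf X\sim P$ and $\mathsf Z\sim\mu$, define
$$R_w(\eta)\doteq\mathbb E\;\ell_w\big([\![\eta(\mathsf X)\le\eta(\mathsf Z)]\!],\,\eta(\mathsf Z)\big). \tag{3}$$
Since $\mu$ is known, this is the expected loss of a single observation from $P$.

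**Theorem 3:** *A measurable $\eta\colon\mathcal X\to[0,1]$ minimises $R_w$ if and only if it solves (1). Further, put $Q\doteq\eta^\uparrow$ and $N(v)\doteq P(\eta\le Q(v))$. Then $N\ge M$, and*
$$R_w(\eta)-R_w(\eta^*)=\int_0^1\!\!\int_0^q\Big\{[\![Q(v)<c]\!]\big(N(v)-M(v)\big)+|M(v)-c|\cdot\big|[\![Q(v)<c]\!]-[\![M(v)<c]\!]\big|\Big\}\,w(c)\,\mathrm dc\,\mathrm dv. \tag{4}$$

The first term of (4) charges for flagging the wrong instances. The second charges for assigning the wrong $p$-value to a given volume. Every minimiser has alarm rate exactly $q$, and its values on the normal region are arbitrary in $[q,1]$.

**Example 4:** For $w\equiv1$, the risk is
$$R_w(\eta)=\mathbb E\Big[[q-\eta(\mathsf Z)]_+\big([\![\eta(\mathsf X)\le\eta(\mathsf Z)]\!]-q\big)+\tfrac12[q-\eta(\mathsf Z)]_+^2\Big].$$
For $p(x)=2x$, the minimisers equal $x^2$ on $[0,\sqrt q]$ and are at least $q$ elsewhere.

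**Remark 5:** Let $\mu$ be infinite, $\sigma$-finite and atomless, such as Lebesgue measure on $\mathbb R^d$. Put $Q(v)\doteq\inf\{t\ge0:\mu(\eta>t)\le v\}$, and charge an observation $x$ the loss $\int_0^\infty\ell_w([\![\eta(x)\le Q(v)]\!],Q(v))\,e^{-v}\,\mathrm dv$. The risk minimisers are again exactly the solutions of (1).

## 5 Quantile control via a convex loss

The risk (3) is not convex. For $w\equiv1$, its minimum is $-\frac12\int_0^1[q-M]_+^2$. We obtain a convex loss by conjugating this functional, following the Fenchel–Young construction [Blondel et al., 2020].

### 5.1 The loss and its link

For $B\in(0,\infty]$, let $\mathcal K_B$ be the set of convex, $B$-Lipschitz functions $K\colon[0,1]\to[0,1]$ with $K(0)=0$. These serve as candidate Lorenz curves. When $B=\infty$ there is no Lipschitz condition, and $K$ may jump at $1$.

For a bounded scorer $f$, write $\langle f^\uparrow,K\rangle\doteq\int_{(0,1]}f^\uparrow\,\mathrm dK$, and define
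$$\Omega_B(f)\doteq\max_{K\in\mathcal K_B}\Big\{\langle f^\uparrow,K\rangle-\tfrac12\int_0^1[q-K(v)]_+^2\,\mathrm dv\Big\}, \tag{5}$$
$$R_B(f)\doteq\mathbb E_{\mathsf X\sim P}[-f(\mathsf X)]_+ +\Omega_B(f). \tag{6}$$
As in (2), the data enter through a hinge loss. The background term now depends on the sorted background scores.

The maximum in (5) is attained at some $K_f$, and $K_f\wedge q$ is unique on $[0,1)$ (Lemma 11). We convert scores to $p$-values by the link
$$\eta_f(x)\doteq K_f(\bar U_f(x))\wedge q,\qquad \bar U_f(x)\doteq\mu(f<f(x))+\tfrac12\,\mu(f=f(x)). \tag{7}$$
The link does not involve $P$.

### 5.2 Optimal scorers and regret

Write $\operatorname{reg}_B(f)\doteq R_B(f)-\inf R_B$.

**Theorem 6:** *Pick any $B\in[\alpha_q,\infty]$. Then $R_B$ is convex, and the following hold.*

*(a) $R_B$ is minimised by*
$$f^*(x)\doteq-\int[\![p(z)\ge p(x)]\!]\,\big(q-\eta^*(z)\big)\,\mathrm d\mu(z),$$
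*which is negative on $\{p<\alpha_q\}$ and zero elsewhere.*

*(b) Every minimiser $f$ has $\eta_f=\eta^*$. More generally, if $B_j\ge\alpha_q$ and $\operatorname{reg}_{B_j}(f_j)\to0$, then*
$$\|\eta_{f_j}-\eta^*\|_{L_1(\mu)}\to0,\qquad\mu\big(\{\eta_{f_j}<q\}\,\triangle\,\{p<\alpha_q\}\big)\to0,\qquad P(\eta_{f_j}<q)\to q.$$

*(c) If $F$ is $\Lambda$-Lipschitz on $[0,\alpha_q]$ and $\operatorname{reg}_B(f)\le\epsilon$ for some $\epsilon\in(0,1/e]$, then*
$$\|\eta_f-\eta^*\|_{L_1(\mu)}\le63\sqrt{(\Lambda+\alpha_q/q)\,\epsilon\log(1/\epsilon)}.$$

The choice $B=\infty$ gives one convex loss that is exact for every tie-free $P$. Parts (a) and (b) together are what Theorem 1 rules out for pointwise losses. Neither $f^*$ nor the bound in (c) depends on the values of $p$ above $\alpha_q$, where $p$ need not even be square-integrable.

**Example 7:** For $p(x)=2x$, we have $f^*(x)=-\frac13[\sqrt q-x]_+^2(2\sqrt q+x)$.

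This example also shows that the square root in (c) cannot be improved. Take $B=\infty$, and let $f_\delta$ be the scorer of (a) for the density $2(1-\delta)x+\delta$. That density has Lorenz curve $M_\delta(v)=v^2+\delta v(1-v)$. By (b), $\eta_{f_\delta}=M_\delta\wedge q$, which is at distance of order $\delta$ from $\eta^*$. With $u_\delta\doteq[q-M_\delta]_+$, the risk of $f_\delta$ under $P$ is $-\frac12\int u_\delta^2+\int u_\delta(M-M_\delta)$. Its regret is therefore $\frac12\int(u_\delta-u_0)^2\le\delta^2/32$.

## 6 Optimisation from samples

### 6.1 Kernelised scorers

Let $\mathcal X$ be a compact metric space, and $\mathcal H$ an RKHS with continuous kernel satisfying $k(x,x)\le1$. Draw $n$ points from $P$ and $n'$ points from $\mu$, all independently. Let $\hat f$ minimise (6) over $\|f\|_{\mathcal H}\le r$, with both measures replaced by their empirical versions.

This is a finite-dimensional convex–concave problem. The representer theorem applies to $f$. We may also take $K$ piecewise linear with knots $j/n'$, since interpolating $K$ preserves the first term of (5) and can only increase $K$.

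**Proposition 8:** *Let $\alpha_q\le B<\infty$. With probability at least $1-\delta$,*
$$\operatorname{reg}_B(\hat f)\le\inf_{\|f\|_{\mathcal H}\le r}\operatorname{reg}_B(f)+r\Big(4+\sqrt{2\log(4/\delta)}\Big)\Big(\frac1{\sqrt n}+\frac{2B}{\sqrt{n'}}\Big).$$
*Suppose further that $\mathcal H$ is dense in $C(\mathcal X)$, that $n'=n$, and that $r,B\to\infty$ with $rB/\sqrt n\to0$. Then, for every tie-free $P$, the three limits of Theorem 6(b) hold for $\hat f$ in probability.*

The estimation term does not depend on the dimension, although the approximation term may.

**Remark 9:** The link can also be computed by sampling. Let $|f|\le r$ and $B<\infty$, and let $\hat\eta_f$ be (7) computed from the empirical measure of $n''$ fresh draws from $\mu$. Put $D\doteq\sqrt{\log(2/\delta)/(2n'')}$. With probability at least $1-\delta$,
$$\sup_x|\hat\eta_f(x)-\eta_f(x)|\le BD+(6B^2rD)^{1/3}.$$

### 6.2 Relation to existing methods

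The one-class SVM [Schölkopf et al., 2001] controls the fraction of outliers, and Suk and Kpotufe [2025] bound the alarm rate of a strongly convex variant. These guarantees do not identify the flagged set with $\{p<\alpha_q\}$. For vanishing bandwidth, Vert and Vert [2006] showed that the one-class SVM estimates a truncated density, as (2) does.

One can instead estimate the whole density and calibrate its level sets in a second step. Ohn [2026] gives a minimax theory for such procedures under global smoothness. Here a single risk determines both the region to be modelled and the $p$-values on it.

Comparisons between data and background scores are standard in anomaly ranking [Clémençon and Thomas, 2018, Limnios et al., 2021], and $M$ is a reparametrised optimal mass-volume curve. Clémençon and Vayatis [2007] localise ranking criteria to a given fraction of the instances. All these criteria are invariant to increasing transformations of the scorer, so their optimisers need not be calibrated. Censored scoring rules [Diks et al., 2011] also model only part of a density, but on a region fixed in advance. Bach [2025] uses sorted scores to build convex losses that trade the size of a prediction set against its coverage.

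Finally, a single shortest prediction interval is not elicitable over rich classes of distributions [Brehmer and Gneiting, 2021, Fissler et al., 2021]. Theorem 3 shows that the minimum volume set of mass $1-q$ can be elicited jointly with those of larger mass. This resembles the joint elicitability of value at risk and expected shortfall [Fissler and Ziegel, 2016].

## 7 Concluding remarks

Pointwise losses that ignore the normal region can offer only implicit quantile control. Once scores may be compared with one another, the calibrated detectors are exactly the minimisers of a risk, and a convex loss recovers them as well. Our convex loss needs a finite reference measure. We have not shown that the rates implied by §6 are minimax optimal, nor evaluated the losses empirically.

## A Proofs

### A.1 Helper results

A *rank* of $g$ is a function $U$ that is uniform on $(0,1)$ under $\mu$ and satisfies $g=g^\uparrow(U)$. Since $\mu$ is atomless, every measurable $g$ that is bounded below has a rank, by Ryff's theorem [Bennett and Sharpley, 1988, Chapter 2, §7]. Fix a rank $U^*$ of $p$, and put
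$$V(y)\doteq\mu(p\le y),\qquad v_q\doteq V(\alpha_q)\in(0,1),\qquad u^*\doteq[q-M]_+.$$
The function $V$ is continuous on $[0,\infty)$. The function $M$ is continuous and convex, vanishes on $[0,V(0)]$, and increases strictly thereafter.

**Lemma 10:** *(i) $P(U^*\le v)=M(v)$, and $P(A)\ge M(\mu(A))$ for every measurable $A$.*

*(ii) $\{p\le y\}=\{U^*\le V(y)\}$, $M(V(y))=F(y)$, and $\eta^*=q-u^*(U^*)$. On $\{p>0\}$, we have $U^*=V(p)$.*

*(iii) If $y>0$, $\mu(A)\ge V(y)$ and $P(A)=F(y)$, then $A=\{p\le y\}$.*

*Proof.* Part (i) and the first two claims of (ii) follow from $p=p^\uparrow(U^*)$ and the monotonicity of $p^\uparrow$. Almost everywhere, $\mu(p<p(x))\le U^*(x)\le V(p(x))$, and the two bounds agree when $p(x)>0$. So $F(p)=M(U^*)$ on $\{p>0\}$, and both sides vanish on $\{p=0\}$. This proves (ii). For (iii),
$$\int_{A\triangle\{p\le y\}}|p-y|\,\mathrm d\mu=P(A)-F(y)-y\big(\mu(A)-V(y)\big)\le0,$$
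and $\mu(p=y)=0$. ∎

For bounded $f$, we use the formula of Rockafellar and Uryasev [2002]:
$$\Phi_f(v)\doteq\int_v^1f^\uparrow=\min_{|c|\le\|f\|_\infty}\Big\{(1-v)c+\int[f-c]_+\,\mathrm d\mu\Big\}. \tag{8}$$
The minimum is unchanged if $c$ ranges over $\mathbb R$, so $\Phi_f(v)$ is convex in $f$. Also $\int_Af\,\mathrm d\mu\le\Phi_f(1-\mu(A))$, with equality when $A=\{U>v\}$ for a rank $U$ of $f$.

**Lemma 11:** *Let $\mu$ be any probability measure, possibly with atoms. Then $\Omega_B$ is convex and nondecreasing, and the maximum in (5) is attained. Let $J$ be the objective in (5), let $K_f$ be a maximiser, and put $u\doteq[q-K_f]_+$. For every $K\in\mathcal K_B$,*
$$\Omega_B(f)\ \ge\ \langle f^\uparrow,K\rangle+\int_0^1\Big(u\,(K-q)+\tfrac12u^2\Big)\ \ge\ J(K)+\tfrac12\big\|u-[q-K]_+\big\|_2^2. \tag{9}$$
*In particular, $u$ is unique on $[0,1)$.*

*Proof.* Each $K\in\mathcal K_B$ is nondecreasing, and continuous on $[0,1)$. It can be written as $K(v)=\int_{[0,1)}[v-s]_+\,\nu(\mathrm ds)+b\,[\![v=1]\!]$, where $\nu\ge0$ has mass at most $B$, $b\ge0$, and $b=0$ if $B<\infty$. Hence
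$$\langle f^\uparrow,K\rangle=\int\Phi_f(s)\,\nu(\mathrm ds)+b\operatorname{ess\,sup}f, \tag{10}$$
which is convex and nondecreasing in $f$. The same then holds for $\Omega_B$.

By Helly's selection theorem, $\mathcal K_B$ is sequentially compact under pointwise convergence. Since $\langle f^\uparrow,K\rangle=f^\uparrow(1)K(1)-\int_{(0,1)}K\,\mathrm df^\uparrow$, bounded convergence shows that $J$ is sequentially continuous. So a maximiser exists.

The derivative of $J$ at $K_f$ in the direction $K-K_f$ is nonpositive:
$$\langle f^\uparrow,K-K_f\rangle+\int u\,(K-K_f)\le0.$$
Together with $u\,(q-K_f)=u^2$, this gives the first inequality of (9). The second follows from $K-q\ge-[q-K]_+$. ∎

The next lemma shows that the regret controls the errors in both the fitted curve and the ordering. For a rank $U$ of $f$, define
$$m(v)\doteq\mu(U\le v<U^*)=\tfrac12\,\mu\big(\{U\le v\}\triangle\{U^*\le v\}\big).$$
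This function is $1$-Lipschitz, and $0\le m(v)\le v\wedge(1-v)$.

**Lemma 12:** *Let $B\ge\alpha_q$. For every bounded $f$ and every rank $U$ of $f$,*
$$R_B(f)+\tfrac12\|u^*\|_2^2\ \ge\ \tfrac12\|u-u^*\|_2^2+\tfrac14\int_0^{\alpha_q}u(V(y))\,m(V(y))^2\,\mathrm dy. \tag{11}$$

*Proof.* Abbreviate $V_y=V(y)$ and $m_y=m(V_y)$. The sets $A=\{p>y\}$ and $A'=\{U>V_y\}$ have equal volume, so $\int_Af\,\mathrm d\mu\le\int_{A'}f\,\mathrm d\mu$. Their intersection has volume $1-V_y-m_y$, and their union has volume $1-V_y+m_y$. Therefore
$$\int_Af\,\mathrm d\mu\le\tfrac12\Big(\int_{A\cap A'}f\,\mathrm d\mu+\int_{A\cup A'}f\,\mathrm d\mu\Big)\le\tfrac12\big(\Phi_f(V_y+m_y)+\Phi_f(V_y-m_y)\big).$$
Integrating over $y\in(0,B)$ gives $\int f\cdot(p\wedge B)\,\mathrm d\mu\le\langle f^\uparrow,K\rangle$, where
$$K(v)\doteq\tfrac12\int_0^B\big([v-V_y-m_y]_++[v-V_y+m_y]_+\big)\,\mathrm dy.$$
This $K$ is convex and $B$-Lipschitz, with $K(0)=0$ and $K(1)=\int(p\wedge B)\,\mathrm d\mu\le1$. So $K\in\mathcal K_B$. Since $[-f]_+\,p\ge-f\cdot(p\wedge B)$, the first inequality of (9) yields
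$$R_B(f)\ge\int_0^1\Big(u\,(K-q)+\tfrac12u^2\Big). \tag{12}$$

Now split $K$ as
$$K(v)=\int_0^v(p^\uparrow\wedge B)+\tfrac12\int_0^B\big[m_y-|v-V_y|\big]_+\,\mathrm dy.$$
As $B\ge\alpha_q$, the first term equals $M(v)$ for $v\le v_q$ and is at least $q$ afterwards. It is thus at least $q-u^*(v)$. For the second term, $u$ is nonnegative and nonincreasing, so keeping only $v\le V_y$ gives
$$\int_0^1u(v)\big[m_y-|v-V_y|\big]_+\,\mathrm dv\ge\tfrac12\,u(V_y)\,m_y^2.$$
Substituting both bounds into (12) and completing the square proves (11). ∎

### A.2 Results in the body

*Proof of Theorem 1.* Write $G(g)\doteq\min R_g$ for $g\in\mathcal D$.

**Step 1: reduction to concave functions.** Put
$$\psi_\theta(y)\doteq\inf_s\{y\,\ell_+(s,\theta)+\ell_-(s,\theta)\}.$$
Every subset of $\mathbb R^2$ is separable, so for fixed $\theta$ one sequence of scores realises this infimum for all $y$. Choose at each $x$ the best of the first $j$ scores, and let $j\to\infty$. Monotone convergence gives
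$$G(g)\le\int\psi_\theta(g)\,\mathrm d\mu\qquad\text{for all }g\in\mathcal D,\ \theta\in\Theta. \tag{13}$$
Consequently, at a minimiser $(f,\theta)$ of $R_g$, the integrand of $R_g$ equals $\psi_\theta(g)$ almost everywhere, and (13) is an equality.

For any open subinterval of $(0,\infty)$, some member of $\mathcal D$ takes values in it on a set of positive measure. By (13) and concavity, $\psi_\theta$ is therefore finite and continuous on $(0,\infty)$.

For a finite concave $\psi$ on $(0,\infty)$, let $\kappa\doteq-\psi''$, a nonnegative measure. On any interval $(0,T]$, $\psi(y)$ is an affine function minus $\int_{(0,T)}[z-y]_+\,\kappa(\mathrm dz)$. Put $E_g(z)\doteq\int[z-g]_+\,\mathrm d\mu$. For $g,h\in\mathcal D$ with $\psi(g)$ and $\psi(h)$ integrable, Tonelli's theorem gives
$$\int\psi(g)\,\mathrm d\mu-\int\psi(h)\,\mathrm d\mu=\int(E_h-E_g)\,\mathrm d\kappa. \tag{14}$$
The integrand on the right vanishes for $z\ge\|g\|_\infty\vee\|h\|_\infty$.

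Now take a minimiser $(f,\theta)$ of $R_g$ with $f=s_0$ on $\{g>\alpha_q(g)\}$. Let $\alpha^+(g)$ be the essential infimum of $g$ on this set. Under $g$, the set $\{g\le\alpha^+(g)\}$ has probability $q$, so $\alpha^+(g)<\|g\|_\infty$. The function $\psi_\theta$ lies below the line $y\mapsto y\,\ell_+(s_0,\theta)+\ell_-(s_0,\theta)$, and touches it at $\alpha^+(g)$ and $\|g\|_\infty$. By concavity,
$$\psi_\theta\text{ equals this line on }[\alpha^+(g),\|g\|_\infty]. \tag{15}$$

Fix $p\in\mathcal D$ and such a minimiser $(f,\theta)$ for $p$. Put $\kappa\doteq-\psi_\theta''$ and $L\doteq\|p\|_\infty$. It suffices to show that $\kappa((a,L))=0$ for every $a\in(\beta_q,L)$. In that case $\psi_\theta$ equals the line in (15) on all of $[\beta_q,L]$, so setting $f=s_0$ on $\{p>\beta_q\}$ leaves the risk unchanged.

**Step 2: a perturbed density.** Fix such an $a$, and let $S\doteq\{p>a\}$. For small $\varepsilon>0$, define $p_\varepsilon\in\mathcal D$ as follows. Outside $S$ it equals $p$. On a subset of $S$ of volume $\mu(S)-\varepsilon$, its values are uniformly distributed on $(a,a+\varepsilon)$. On the rest of $S$, they are uniformly distributed on an interval of length one, placed so that the total mass is one.

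Since $P(S)>a\mu(S)$, we have $\|p_\varepsilon\|_\infty\to\infty$. The probability of $\{p_\varepsilon\le a+\varepsilon\}$ under $p_\varepsilon$ tends to $\int(p\wedge a)\,\mathrm d\mu>q$. Hence $\alpha^+(p_\varepsilon)<a+\varepsilon$ for small $\varepsilon$.

**Step 3: an upper bound on $G(p_\varepsilon)$.** Let $\tilde\psi\ge\psi_\theta$ be the concave function that agrees with $\psi_\theta$ up to $L$ and follows the line in (15) afterwards. Note that $E_{p_\varepsilon}=E_p$ on $(0,a]$. By (13) and (14),
$$G(p_\varepsilon)\le\int\tilde\psi(p_\varepsilon)\,\mathrm d\mu=G(p)-\int_{(a,L)}(E_{p_\varepsilon}-E_p)\,\mathrm d\kappa.$$
On $(a,L)$, the measure $\kappa$ is finite, and the integrand converges boundedly to $d(z)\doteq\int_S((p\wedge z)-a)\,\mathrm d\mu>0$. Thus
$$\limsup_{\varepsilon\to0}G(p_\varepsilon)\le G(p)-\int_{(a,L)}d(z)\,\kappa(\mathrm dz). \tag{16}$$

**Step 4: a lower bound on $G(p_\varepsilon)$.** Pick $a'\in(a,L)$ with $\mu(p\le a')>0$. Define $h\in\mathcal D$ by $h=ap/(2L)$ on $\{p\le a'\}$ and $h=Cp$ elsewhere, where $C>1$ normalises $h$. Then $E_h\ge E_p$ on $(0,a']$. On $[a,a']$, moreover,
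$$E_h-E_p\ge c\doteq\tfrac12\int_{\{p\le a'\}}(p\wedge a)\,\mathrm d\mu>0.$$
On $(a,a+\varepsilon]$ we have $E_{p_\varepsilon}-E_p\le\varepsilon$. So, for small $\varepsilon$ and $\lambda\doteq\varepsilon/c$,
$$E_{p_\varepsilon}\le(1-\lambda)E_p+\lambda E_h\quad\text{on }(0,a+\varepsilon].$$
Both sides also agree on $[\|p_\varepsilon\|_\infty,\infty)$, once $\|p_\varepsilon\|_\infty$ exceeds $L$ and $\|h\|_\infty$.

Let $\psi_\varepsilon$ be the function in (15) for the density $p_\varepsilon$. By Step 2, $-\psi_\varepsilon''$ has no mass on the remaining interval $(a+\varepsilon,\|p_\varepsilon\|_\infty)$. Hence (14) and (13) give
$$G(p_\varepsilon)=\int\psi_\varepsilon(p_\varepsilon)\,\mathrm d\mu\ge(1-\lambda)\int\psi_\varepsilon(p)\,\mathrm d\mu+\lambda\int\psi_\varepsilon(h)\,\mathrm d\mu\ge(1-\lambda)G(p)+\lambda G(h).$$
The right side tends to $G(p)$. Comparing with (16) shows that $\kappa((a,L))=0$. ∎

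*Proof of Theorem 3.* Since $\mu(\eta\le Q(v))\ge v$, Lemma 10(i) gives $N\ge M$. The variable $\eta(\mathsf Z)$ has the law of $Q$ at a uniform point, so
$$R_w(\eta)=\int_0^1\!\!\int_0^q[\![Q(v)<c]\!]\,(N(v)-c)\,w(c)\,\mathrm dc\,\mathrm dv.$$
For $\eta=\eta^*$, Lemma 10 gives $Q=M\wedge q$, and $N=M$ on $(0,v_q)$. Hence $R_w(\eta^*)$ is the same integral with $M$ in place of both $Q$ and $N$. Subtracting gives (4), whose integrand is nonnegative. So $\eta^*$ is a minimiser. The loss in (3) depends only on $\eta\wedge q$, so every solution of (1) is a minimiser too.

Conversely, suppose (4) vanishes. Its second term forces $Q\wedge q=M\wedge q$ almost everywhere. Its first term then forces $N=M$ almost everywhere on $(0,v_q)$. So, for almost every $v\in(V(0),v_q)$, the set $\{\eta\le M(v)\}$ has volume at least $v$ and probability $M(v)$. Write $v=V(y)$ with $y>0$. Lemma 10 gives
$$\{\eta\le M(v)\}=\{p\le y\}=\{\eta^*\le M(v)\}.$$
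These levels $M(v)$ contain a countable dense subset of $(0,q)$, so $\eta\wedge q=\eta^*$. ∎

*Proof of Remark 5.* Redefine $M(v)\doteq\min\{P(A):\mu(\mathcal X\setminus A)\le v\}$ for $v>0$. This function is continuous, is strictly decreasing while positive, and satisfies $M(\mu(p>y))=F(y)$ for $y>0$. Since $\mu(\eta>Q(v))\le v$, we again have $N\ge M$. For $\eta=F(p)$, we have $Q=N=M$. Thus (4) holds with $e^{-v}\,\mathrm dv$ on $(0,\infty)$. The loss again depends only on $\eta\wedge q$, so all solutions of (1) are minimisers.

For any minimiser, and almost every $v$ with $0<M(v)<q$, the set $\{\eta>M(v)\}$ has volume at most $v$ and probability $1-M(v)$. Write $v=\mu(p>y)$ with $y>0$. The calculation in Lemma 10(iii), applied to complements, identifies this set with $\{p>y\}$. We conclude as before. ∎

*Proof of Theorem 6.* Convexity follows from Lemma 11.

**(a)** Put $\tau(v)\doteq-\int_v^1u^*$. Then $f^*(x)=\tau(\mu(p<p(x)))$, which gives the stated signs. It also gives $f^*\le\tau(U^*)$, with equality $P$-almost surely. Integrating by parts,
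$$\mathbb E_P[-f^*]_+=\int u^*M,\qquad\langle(f^*)^\uparrow,K\rangle\le\langle\tau,K\rangle=-\int u^*K.$$
Since $\frac12[q-K]_+^2\ge u^*(q-K)-\frac12(u^*)^2$, we obtain $\Omega_B(f^*)\le\int\big(\frac12(u^*)^2-qu^*\big)$. Therefore $R_B(f^*)\le-\frac12\|u^*\|_2^2$. By Lemma 12, $f^*$ is a minimiser, and the left side of (11) equals $\operatorname{reg}_B(f)$.

**An error bound used in (b) and (c).** Let $U$ be a rank of $f$. We have $u^*(s)=\int_0^{v_q}[\![s\le v]\!]\,\mathrm dM(v)$, so $\|u^*(U)-u^*(U^*)\|_{L_1(\mu)}=2\int_0^{v_q}m\,\mathrm dM$. Hence
$$\|q-u(U)-\eta^*\|_{L_1(\mu)}\le\|u-u^*\|_2+2\int_0^{v_q}m\,\mathrm dM. \tag{17}$$
The function $U'\doteq2\bar U_f-U$ is also a rank of $f$: it reverses $U$ on each level set of $f$ of positive volume, and equals $U$ elsewhere. As $u$ is monotone, $\eta_f=q-u(\bar U_f)$ lies between $q-u(U)$ and $q-u(U')$. So $\|\eta_f-\eta^*\|_{L_1(\mu)}$ is at most the sum of the bounds (17) for $U$ and $U'$.

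**(b)** Choose any ranks $U_j$ of $f_j$, with associated $u_j$ and $m_j$. By (11), $u_j\to u^*$ in $L_2$. The $u_j$ are monotone, $u_j(0)=q$, and $u^*$ is continuous, so the convergence is also pointwise on $[0,1)$.

By the Arzelà–Ascoli theorem, every subsequence of $(m_j)$ has a further subsequence with a uniform limit $m_\infty$. By (11),
$$\int_0^{\alpha_q}(q-F(y))\,m_\infty(V(y))^2\,\mathrm dy=0.$$
Since $F<q$ on $[0,\alpha_q)$ and $V$ is continuous, $m_\infty$ vanishes on $[V(0),v_q]$. Thus $m_j\to0$ uniformly on this interval. The measure $\mathrm dM$ vanishes below $V(0)$, so (17) gives the first limit.

For the second, let $s_j\doteq\sup\{v<1:u_j(v)>0\}$, so that $\{\eta_{f_j}<q\}=\{\bar U_{f_j}<s_j\}$. Fix $v\in(V(0),v_q)$. Then $K_{f_j}(v)\to M(v)\in(0,q)$. By convexity and $K_{f_j}(0)=0$, for large $j$,
$$v\le s_j\le qv/K_{f_j}(v).$$
Letting $j\to\infty$ and then $v\uparrow v_q$ shows that $s_j\to v_q$. Consequently,
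$$\mu\big(\{U_j<s_j\}\triangle\{p<\alpha_q\}\big)\le|s_j-v_q|+2m_j(v_q)\to0.$$
The same holds for $U_j'$. The set $\{\bar U_{f_j}<s_j\}$ lies between the intersection and the union of $\{U_j<s_j\}$ and $\{U_j'<s_j\}$, which gives the second limit. The third follows from $P\ll\mu$. A constant sequence gives the claim about minimisers.

**(c)** Fix a rank of $f$. Regard $u$, $u^*$ and $m$ as functions of $t=M(v)\in(0,q]$, so that $u^*=q-t$. We have $\mathrm dt\le\alpha_q\,\mathrm dv$. Writing $t=F(y)$, we also have $\mathrm dt\le\Lambda\,\mathrm dy$. So (11) gives
$$\int_0^q(u-u^*)^2\,\mathrm dt\le2\alpha_q\epsilon,\qquad\int_0^qu\,m^2\,\mathrm dt\le4\Lambda\epsilon. \tag{18}$$

Let $I\doteq\int_0^q(q-t)\,m^2\,\mathrm dt$. We claim that $\int_0^qm^4\,\mathrm dt\le98I/q$. On $(0,q/2]$, we have $m^4\le(2/q)(q-t)m^2$, so this interval contributes at most $2I/q$.

For the other half, convexity gives $M'(v)\ge M(v)/v\ge M(v)$, so $m$ is $(4/q)$-Lipschitz in $t$ on $[q/4,q]$. Suppose $m(t_0)=b$ for some $t_0\in[q/2,q]$. Integrating over $[t_0-qb/4,t_0]$,
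$$I\ge\int_0^{qb/4}s\,(b-4s/q)^2\,\mathrm ds=\frac{q^2b^4}{192}.$$
So $[q/2,q]$ contributes at most $96I/q$, which proves the claim.

By (18), Cauchy–Schwarz and the claim,
$$I\le4\Lambda\epsilon+14\sqrt{\alpha_q\epsilon I/q}\le4\Lambda\epsilon+\tfrac12I+98\,\alpha_q\epsilon/q.$$
Hence $I\le196\,C\epsilon$, where $C\doteq\Lambda+\alpha_q/q$. Splitting the range at $q-t=q\epsilon$ and applying Cauchy–Schwarz again,
$$\int_0^qm\,\mathrm dt\le\epsilon+\sqrt{I\log(1/\epsilon)}.$$
Summing (17) over $U$ and $U'$ now yields
$$\|\eta_f-\eta^*\|_{L_1(\mu)}\le2\sqrt{2\epsilon}+4\epsilon+56\sqrt{C\epsilon\log(1/\epsilon)}.$$
Finally, $C\ge1$ because $q=F(\alpha_q)\le\alpha_q$, and $\log(1/\epsilon)\ge1$. This gives the constant $63$. ∎

*Proof of Proposition 8.* Functions in the ball satisfy $|f|\le r$. Write $\hat\mu$ for the empirical background measure, and $\hat\Omega_B$, $\hat R_B$ for the empirical objectives. By (10) and (8),
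$$|\hat\Omega_B(f)-\Omega_B(f)|\le B\sup_{|c|\le r}\Big|\int[f-c]_+\,\mathrm d(\hat\mu-\mu)\Big|.$$
The functions $[-f]_+$ take values in $[0,r]$, and the functions $[f-c]_+$ in $[0,2r]$. By the contraction inequality, their Rademacher complexities are at most $r/\sqrt n$ and $2r/\sqrt{n'}$ respectively. Apply symmetrisation and McDiarmid's inequality to both signs of both deviations. With probability at least $1-\delta$,
$$\sup_{\|f\|_{\mathcal H}\le r}|\hat R_B(f)-R_B(f)|\le r\Big(2+\sqrt{\tfrac12\log(4/\delta)}\Big)\Big(\frac1{\sqrt n}+\frac{2B}{\sqrt{n'}}\Big).$$
The excess risk of $\hat f$ over the ball is at most twice this quantity, which proves the bound.

For consistency, note that eventually $B\ge\alpha_q$. Then $\operatorname{reg}_B\le\operatorname{reg}_\infty$, since $\Omega_B\le\Omega_\infty$ and the minimal risks agree. By Theorem 6(b), it suffices to show that $\inf_{f\in\mathcal H}\operatorname{reg}_\infty(f)=0$.

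Let $g\le0$ be continuous. The quantile function of $f^*$ vanishes on $(v_q,1]$, and every $K\in\mathcal K_\infty$ has slope at most $1/(1-v_q)$ on $[0,v_q]$. Since rearrangement is an $L_1$ contraction,
$$\operatorname{reg}_\infty(g)\le\|g-f^*\|_{L_1(P)}+\frac{\|g-f^*\|_{L_1(\mu)}}{1-v_q}.$$
As $f^*\le0$ is bounded, a suitable $g$ makes the right side arbitrarily small. Finally, $R_\infty$ is $2$-Lipschitz in the supremum norm, and $\mathcal H$ is dense in $C(\mathcal X)$. ∎

*Proof of Remark 9.* By the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant, with probability at least $1-\delta$ the true and empirical distribution functions of $f$ differ by at most $D$. The two versions of $\bar U_f$ then differ by at most $D$, which contributes $BD$. The two quantile functions differ by at most $2rD$ in $L_1$.

Let $\hat u$ be the empirical counterpart of $u$. Apply (9) to each of the two problems at the maximiser of the other, and add. The slopes of the two maximisers differ by at most $B$, so $\|u-\hat u\|_2^2\le2BrD$. The difference $u-\hat u$ is $B$-Lipschitz and vanishes at $0$. Hence $\|u-\hat u\|_\infty^3\le3B\|u-\hat u\|_2^2\le6B^2rD$. ∎
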